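\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\IND}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\Rb}{R_{\mathrm{blind}}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.9\textwidth}#1\end{minipage}}\end{center}}

\begin{document}
\title{How much can smart packets gain in the\\ label efficient shortest path problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The label efficient bandit version of the on-line shortest path problem is studied. In each of $n$ rounds a path is chosen in a directed acyclic graph, and in $m$ of the rounds the losses of its edges may be queried. Gy\"orgy, Linder, Lugosi, and Ottucs\'ak query \emph{blindly}, by tossing a coin that is independent of the path. We determine, up to logarithmic factors, how much any other strategy can gain over blind querying.

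A lower bound is proved for every querying rule and every graph in which no edge is common to all paths. It shows that the regret against non-oblivious adversaries is never below $n\sqrt{|E|/m}$, where $|E|$ is the number of edges. If all paths have the same length, or if the graph is series-parallel, the bound is matched by a blind algorithm, which identifies the minimax regret of each such graph. In general, however, blind querying is polynomially suboptimal. If $D$ is the least number of edges on a path, the largest possible gain is the factor $\min\{\sqrt D,\sqrt{|E|/D}\}$, which can be as large as $|E|^{1/4}$. On the extremal graphs the minimax regret is found for all $|E|\le m\le n$. It is not proportional to $1/\sqrt m$: it stays flat while $m$ grows by a factor of up to $\sqrt{|E|}$.
\end{abstract}

\noindent{\bf Index Terms:} On-line learning, shortest path problem, label efficient prediction, minimax lower bounds.

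\section{Introduction}

Feedback in a repeated decision problem often has a price. In label efficient prediction, introduced by Helmbold and Panizza \cite{HP}, the decision maker acts $n$ times but may look at the outcome only $m$ times. Cesa-Bianchi, Lugosi, and Stoltz \cite{CLS} showed that with $N$ experts the best possible cumulative regret is of order $n\sqrt{\ln N/m}$. If a query reveals only the loss of the chosen action, the order is $n\sqrt{N/m}$ up to a logarithm; see Audibert and Bubeck \cite{AB}. In both cases it suffices to query each round independently with probability about $m/n$, whatever action is taken. We call such strategies \emph{blind}.

Gy\"orgy, Linder, Lugosi, and Ottucs\'ak \cite[Section 5]{GLLO} brought this model to routing. The actions are the $N$ paths between two vertices of a directed acyclic graph with edge set $E$. A query corresponds to a \emph{smart packet}, which reports the delay of each edge it traverses, while ordinary data packets report nothing. Their algorithm is blind, and their Theorem~3 bounds its regret against non-oblivious adversaries by a quantity of order $nK\sqrt{|E|\ln N/m}$. Here all paths have length $K$; other graphs are first padded with dummy edges.

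Most later work concerns the case $m=n$. For paths of length $K$, Audibert, Bubeck, and Lugosi \cite{ABL} showed that the worst-case pseudo-regret is of order $\sqrt{nK|E|}$. For unequal lengths, the small-loss bound of Wei and Luo \cite{WL} allows one to replace $K$, at the cost of a logarithm, by the least number $D$ of edges on a path. The lower bound of \cite{ABL} is proved on a specially chosen instance. So are those of Cohen, Hazan, and Koren \cite{CHK} and Maiti \emph{et al.}\ \cite{MFJRF} for end-to-end feedback. These results do not tell us what is possible on a given network. Nor do they tell us whether it helps to send smart packets along routes that no data packet should take. This freedom, studied for ordinary bandits by Avner, Mannor, and Shamir \cite{AMS}, costs almost nothing when $m\ll n$.

In this paper we address both questions. Ignoring logarithmic factors, the results for $|E|\le m\le n$ are as follows.
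\begin{itemize}
\item On every graph with no edge common to all paths, every strategy has regret at least $\max\{D,\Phi\}\,n/\sqrt m$. Here $\Phi\ge\sqrt{|E|}$ is the value of a concave program on the graph. Thus the factor $\sqrt{|E|}$ in the bound of \cite{GLLO} cannot be removed on \emph{any} such network.
\item A blind algorithm has regret at most $\Psi n/\sqrt m$, for a second parameter $\Psi\le\sqrt{D|E|}$. The two parameters agree if all paths have equal length or the graph is series-parallel. On each of these graphs blind querying is therefore optimal.
\item In general, blind querying loses at most the factor $\min\{\sqrt D,\sqrt{|E|/D}\}\le|E|^{1/4}$. For all orders of magnitude of $D$ and $|E|$ there is a graph on which it loses this much. The assumption of equal path lengths is thus a real restriction in the label efficient problem.
\end{itemize}

The main new tool is a multiscale partition of the edges into groups, such that no path can sample many groups while the best path in hindsight still profits from their fluctuations. We combine it with a device of Bacchiocchi, Cesari, and Colomboni \cite{BCC}, whose adversary withdraws the bonus of an action once it has been played often. The upper bounds adapt known techniques, credited where they are used. The trade-off on the extremal graphs is related to the models of limited advice and paid observations of Seldin \emph{et al.}\ \cite{SBCA}.

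Section~\ref{sec:model} defines the problem and the two parameters. The lower bound is proved in Section~\ref{sec:lower}, and the blind algorithm is analyzed in Section~\ref{sec:blind}. Section~\ref{sec:detour} treats the extremal graphs. Standard inequalities are collected in the Appendix.

\section{The label efficient shortest path problem}
\label{sec:model}

Consider a finite directed acyclic graph with edge set $E$, source $u$, and destination $v$. Parallel edges are allowed. Unless stated otherwise, a \emph{path} leads from $u$ to $v$. There are $N$ paths, and the least and the largest number of edges on a path are $D$ and $K$. Throughout we assume that every edge lies on some path and that no edge lies on all paths. (An edge of the latter kind cancels from the regret and can be contracted.) By Menger's theorem there are two edge-disjoint paths.

In round $t=1,\ldots,n$ the decision maker chooses a path $\bI_t$ and a query indicator $S_t\in\{0,1\}$. Simultaneously the adversary, who knows the past and may randomize, chooses losses $\ell_{e,t}\in[0,1]$. If $S_t=1$, the losses $\ell_{e,t}$, $e\in\bI_t$, are revealed; otherwise nothing is. Write
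\[
\ell_{\bi,t}=\sum_{e\in\bi}\ell_{e,t},\qquad L_e=\sum_{t=1}^n\ell_{e,t},\qquad L_{\bi}=\sum_{e\in\bi}L_e,\qquad \widehat L=\sum_{t=1}^n\ell_{\bI_t,t}.
\]
The minimax regret is
\[
R(n,m)=\inf\sup\ \EXP\Big[\widehat L-\min_{\bi}L_{\bi}\Big],
\]
where the supremum is over adversaries and the infimum is over strategies with $\EXP\sum_tS_t\le m$ against every adversary. A strategy is \emph{blind} if $S_t$ is a Bernoulli variable with mean $\epsilon=m/n$, independent of $\bI_t$ and of the past. Restricting the infimum to blind strategies defines $\Rb(n,m)\ge R(n,m)$.

The adversaries in our lower bounds react only to the earlier paths, as in \cite{GLLO}, and need not see the queries. The lower bounds clearly also hold under a hard limit of $m$ queries, and our algorithms make more than $2m$ queries with probability at most $e^{-m/3}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

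A \emph{flow} is a convex combination of incidence vectors of paths or, equivalently, a nonnegative unit flow from $u$ to $v$. Let $\mathcal X$ be the set of flows. A vector $b\in[0,1]^E$ is \emph{balanced} if $\sum_{e\in\bi}b_e$ is the same for all paths $\bi$. Let $\mathcal Y$ be the convex hull of the vectors $(\ell_e\IND{e\in\bi})_{e\in E}$, where $\ell\in[0,1]^E$ and $\bi$ is a shortest path for the weights $\ell$. The two parameters are
\[
\Phi=\max_{x\in\mathcal X,\ b\text{ balanced}}\ \sum_{e\in E}\sqrt{x_eb_e},
\qquad
\Psi=\max_{y\in\mathcal Y}\ \sum_{e\in E}\sqrt{y_e}.
\]

\begin{lemma}\label{le:par}
{\rm(a)} $\sqrt{|E|}\le\Phi\le\Psi\le\sqrt{D|E|}$.

\noindent{\rm(b)} If $D=K$, then $\Phi=\Psi=\max_{x\in\mathcal X}\sum_e\sqrt{x_e}$.

\noindent{\rm(c)} If the graph is two-terminal series-parallel, then $\Psi\le\sqrt{2(1+\log_2D)}\ \Phi$.
\end{lemma}

\begin{proof}
Given positive numbers $y_e$, let $x$ maximize $\sum_ey_e\ln x_e$ over $\mathcal X$. Then $x$ is positive, so it can be moved slightly both towards and away from any path. Hence
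\begin{equation}\label{eq:center}
\sum_{e\in\bi}\frac{y_e}{x_e}=\sum_{e\in E}y_e\qquad\text{for every path }\bi.
\end{equation}
(This is a form of the entropy splitting of Csisz\'ar \emph{et al.}\ \cite{CKLMS}.)

(a) Take $y_e=1/|E|$ in (\ref{eq:center}). Then $b_e=y_e/x_e$ sums to one on every path, so $b$ is balanced and $\Phi\ge\sqrt{|E|}$. For balanced weights all paths are shortest, so $(x_eb_e)_e\in\mathcal Y$ for every flow $x$, and $\Phi\le\Psi$. Every $y\in\mathcal Y$ has $\sum_ey_e\le D$, and the Cauchy--Schwarz inequality gives the last claim.

We have also seen that $\mathcal Y$ contains a positive vector. Therefore the maximizer $y^*$ in the definition of $\Psi$ is positive, and its optimality gives
\begin{equation}\label{eq:kkt}
\sum_e\frac{y_e}{\sqrt{y^*_e}}\le\Psi\qquad\text{for all }y\in\mathcal Y.
\end{equation}

(b) Every $y\in\mathcal Y$ is dominated by a flow, and $b\equiv1$ is balanced.

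(c) Write $y^*_e=\EXP[\ell_e\IND{e\in\bi}]$, where $\ell$ is random and $\bi$ is shortest for $\ell$. Call the subgraphs in a fixed series-parallel decomposition \emph{components}. For a component $H$, let $D_H$ be the least number of edges needed to traverse it, and let $\pi_H>0$ be the probability that $\bi$ traverses it. Define the level of $H$ as $\lfloor\log_2\min_{H'\supseteq H}D_{H'}\rfloor$, where the minimum is over components. Single edges have level $0$, and the levels lie in $\{0,\ldots,\nu-1\}$ with $\nu=1+\lfloor\log_2D\rfloor$.

A shortest path has weight at most $D_{H'}$ inside any component $H'$. Thus a component $H$ of level at most $j$ satisfies $\sum_{e\in H}y^*_e\le2^{j+1}\pi_H$. The maximal components of level at most $j$ partition $E$. Let $x^j$ be the flow that sends the amount $\pi_H$ through each of them, distributed inside $H$ as in (\ref{eq:center}) applied to $H$ and $y^*$. Then $y^*_e/x^j_e$ sums to at most $2^{j+1}$ along any traversal of a component of level at most $j$.

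Let $x$ be the average of $x^0,\ldots,x^{\nu-1}$, and put $b'_e=y^*_e/(2\nu x_e)$. Since $b'_e\le y^*_e/(2x^j_e)$ for all $j$, the largest $b'$-weight $a_H$ of a traversal of $H$ satisfies $a_H\le D_H$ for every component $H$.

We claim that for each $a\in[a_H,D_H]$ there are weights $b'\le b\le1$ on $H$ under which all traversals have weight $a$. This is clear for an edge. For a parallel composition, use the same $a$ in each part. For a series composition, the interval $[a_H,D_H]$ is the sum of the intervals of the parts, so $a$ can be split among them. Applying the claim to the whole graph gives a balanced $b$ with $x_eb_e\ge y^*_e/(2\nu)$.
\end{proof}

\section{A lower bound for every graph}
\label{sec:lower}

The following bound applies to all strategies, blind or not.

\begin{theorem}\label{th:lower}
For every graph and all $|E|\le m\le n$,
\[
R(n,m)\ge c\,\frac{n}{\sqrt m}\max\left\{D,\ \frac{\Phi}{\ln^6|E|}\right\}.
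\]
In particular, $R(n,m)\ge c\,n\sqrt{|E|/m}\,/\ln^6|E|$.
\end{theorem}

To see where the difficulty lies, note that a long stretch of edges is hardest to evaluate when its edges share a common noise. But then one observed edge reveals the whole stretch, and a smart packet that cuts across many stretches learns too much. For $m=n$ the adversary can discourage such packets by congesting the edges between the stretches. For $m\ll n$ this fails, since all smart packets together cost at most $mK$.

Our argument uses the fact that a path that crosses many stretches also gives the best path in hindsight many opportunities to change course. Where such crossings are plentiful, the adversary can afford shorter stretches.

We need three lemmas. The first is a two-point bound.

\begin{lemma}\label{le:two}
Let $b\in[0,1]^E$ equal $\beta\in(0,1/2]$ on a set $F$ of edges. Suppose that two paths are shortest for $b$ and that their numbers of edges in $F$ differ by $d$. Then $R(n,m)\ge dn\sqrt{\beta/m}/32$ for $1/\beta\le m\le n$, even if the loss vectors are i.i.d.
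\end{lemma}

\begin{proof}
Let $\Delta=\sqrt{\beta/m}/8\le\beta/2$. Outside $F$ the loss is $b_e$. In each round all edges of $F$ receive the same Bernoulli loss, with mean $\beta+\Delta$ in one environment and $\beta-\Delta$ in the other.

Let $r_\pm(\bi)\ge0$ be the excess of the mean loss of $\bi$ over that of the best path. Comparison with the two given paths shows that $r_+(\bi)+r_-(\bi)\ge\Delta d$ for all $\bi$. By Lemma~\ref{le:info}, the divergence between the two transcripts is at most $32\Delta^2m/\beta=1/2$, and their total variation distance is at most $1/2$. Hence $\EXP_+r_+(\bI_t)+\EXP_-r_-(\bI_t)\ge\Delta d/2$ for each $t$. In one of the environments the regret is at least $n\Delta d/4$.
\end{proof}

A \emph{lane system} consists of a nonempty set $F\subseteq E$, a list of $w$ paths called \emph{lanes}, and a number $k=2^J$, with $J\ge0$ an integer, such that
\begin{itemize}
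\item every edge of $F$ lies on exactly one lane;
\item no path contains more than $k$ edges of $F$, and some path contains none.
\end{itemize}
For a lane system put $\Lambda=(J+1)kw/|F|$. Since $|F|\le kw$, we have $\Lambda\ge1$. The next lemma is the core of the proof.

\begin{lemma}\label{le:groups}
For any lane system there are a number $s$ and disjoint nonempty sets $g\subseteq F$, called groups, with the following properties.
\begin{itemize}
\item[\rm(i)] Each group has at most $s$ edges, and $\sum_g|g|\ge kw/(4\Lambda)$.
\item[\rm(ii)] Every path meets at most $4\Lambda k/s$ groups.
\item[\rm(iii)] Independent uniform signs $z_g\in\{-1,1\}$ can be coupled with a random list of at most $2w$ paths and variables $\chi_g\in\{0,1\}$, so that each edge of $g$ lies on exactly $\chi_g$ paths of the list, and $\EXP[z_g\chi_g]\ge1/4$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Choice of the scale.} On each lane, list the edges of $F$ in order and cut the list into consecutive runs of $2^j$ edges, the last possibly shorter. Call these runs $j$-blocks, for $0\le j\le J$. There are at most $kw/2^j$ of them.

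Let $q=\lfloor w/(2\Lambda)\rfloor$ and $F_J=F$. For $j=J,\ldots,1$, stage $j$ starts with $U_j=F_j$ and $F_{j-1}=\emptyset$, and repeats the following step $q$ times. Choose a path that meets as many $(j-1)$-blocks of the current $U_j$ as possible, and move these blocks from $U_j$ to $F_{j-1}$. After stage 1, put $U_0=F_0$. Each $F_j$ is a union of $j$-blocks, and the final sets $U_0,\ldots,U_J$ partition $F$.

Suppose that a path meets $a$ of the $(j-1)$-blocks of the final $U_j$. Then each step of stage $j$ moved at least $a$ blocks, so $(q+1)a\le2kw/2^j$, and thus $a\le4\Lambda k/2^j$. Consequently, a path meets at most $4\Lambda k/2^j$ of the sets $B\cap U_j$, where $B$ ranges over the $j$-blocks. For $j=0$ this holds trivially.

Fix $j$ with $|U_j|\ge|F|/(J+1)=kw/\Lambda$, and let $s=2^j$. We will choose at most one group inside each $B\cap U_j$. This ensures (ii) and $|g|\le s$.

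If $j=J$, each lane has at most one block. Let the groups be the nonempty sets $B\cap U_J$, and list the lanes whose groups have sign $+1$. Then (i) holds and $\EXP[z_g\chi_g]=1/2$.

\emph{Choice of the groups for $j<J$.} Call the $q$ paths chosen in stage $j+1$ \emph{crossing paths}. Each $j$-block $B\subseteq F_j$ was moved by a crossing path $\sigma_B$. Fix an edge $e_B\in B\cap\sigma_B$.

Delete from $U_j$ all edges that lie on crossing paths. At most $qk\le kw/(2\Lambda)$ edges are deleted, so at least $kw/(2\Lambda)$ remain. A remaining edge of $B$ comes either before or after $e_B$ on its lane. Reversing the graph if necessary, we may assume that at least half of all remaining edges come after. The group of $B$ consists of its remaining edges after $e_B$, and empty groups are discarded. This gives (i). Among the $w$ lanes and the $q$ crossing paths, an edge of a group lies only on its own lane.

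\emph{The coupling.} Regard these $w+q\le2w$ paths as distinct objects, and color each one red or blue at the source by a fair coin. Go through the vertices in topological order. At the tail of $e_B$, for each block $B$ that has a group $g$, compare the current colors of the lane of $B$ and of $\sigma_B$. If they agree, do nothing. If they differ, continue with the lane red and $\sigma_B$ blue when $z_g=1$, and the other way round when $z_g=-1$.

The sign $z_g$ is independent of the colors before its update. Hence every update preserves the uniform distribution of the color vector. Let $\chi_g$ indicate that the lane is red just after the update for $g$. Then $\EXP[\chi_g\mid z_g]=1/2+z_g/4$, so $\EXP[z_g\chi_g]=1/4$. The lane keeps this color on all of $g$, because its next update belongs to a later block.

An update only permutes the colors of two paths through the same vertex. The red pieces therefore form an integer flow of value at most $2w$. Decomposing it into paths gives the required list.
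\end{proof}

\begin{lemma}\label{le:regret}
Let $b$ be balanced, and consider a lane system with $b_e\ge\beta$ on $F$, where $0<\beta\le1/2$. If $w\le8\beta m$ and $m\le n$, then
\[
R(n,m)\ge c\,\Lambda^{-7/2}\,kn\sqrt{\beta w/m}.
\]
\end{lemma}

\begin{proof}
Take the groups of Lemma~\ref{le:groups}, and draw the signs and the list of paths before the game. Put
\[
\Delta=2^{-15}\Lambda^{-5/2}\sqrt{\beta w/m},\qquad \tau=\lceil128\Lambda^2n/w\rceil .
\]
The assumptions imply $\Delta\le\beta/2$ and $\tau\le132\Lambda^2n/w$.

A group is \emph{active} in round $t$ if fewer than $\tau$ of the paths $\bI_1,\ldots,\bI_{t-1}$ meet it. For an active group let $\xi_{g,t}$ be a fresh Bernoulli variable with mean $\beta-\Delta z_g$. For an inactive one let $\xi_{g,t}=\beta$. The losses are
\[
\ell_{e,t}=\tfrac12(b_e-\beta+\xi_{g,t})\quad\text{if }e\in g,\qquad
\ell_{e,t}=\tfrac12b_e\quad\text{if $e$ is in no group}.
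\]
They lie in $[0,1]$. Let $b_0$ denote the common $b$-weight of the paths.

First we bound the loss of the best path. Let $T_g$ be the number of rounds in which $g$ is active. Extend the list to exactly $2w$ paths by adding copies of a path that avoids $F$. Since a minimum is at most an average,
\[
\EXP\min_{\bi}L_{\bi}\le\frac{nb_0}2-\frac{\Delta}{4w}\,\EXP\sum_g|g|z_g\chi_gT_g .
\]
By (ii), at most $4\Lambda kn/(s\tau)\le kw/(32\Lambda s)$ groups ever become inactive. They contain at most $kw/(32\Lambda)$ edges. Using $z_g\chi_gT_g\ge nz_g\chi_g-n\IND{T_g<n}$ together with (i) and (iii), we see that the last expectation is at least $nkw/(16\Lambda)-nkw/(32\Lambda)$. Thus
\begin{equation}\label{eq:best}
\EXP\min_{\bi}L_{\bi}\le\frac{nb_0}2-\frac\Delta2\cdot\frac{nk}{64\Lambda}.
\end{equation}

Next consider the decision maker. Let $Y_g$ be the sum of $|\bI_t\cap g|$ over the rounds in which $g$ is active. It is a function of the chosen paths, and
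\begin{equation}\label{eq:alg}
\EXP\widehat L=\frac{nb_0}2-\frac\Delta2\sum_g\EXP[z_gY_g].
\end{equation}
Since $Y_g\le s\tau$ and $\sum_gY_g\le nk$, we have $\sum_gY_g^2\le s\tau nk$. Let $Q_g$ be the number of queried paths that meet $g$. By (ii), $\sum_g\EXP Q_g\le4\Lambda km/s$.

Let $P_\pm$ be the joint law of the transcript and the other signs, given $z_g=\pm1$. By Lemma~\ref{le:info}, the average of the two divergences between $P_+$ and $P_-$ is at most $32\Delta^2\EXP Q_g/\beta$. The last part of that lemma gives
\[
\EXP[z_gY_g]=\tfrac12(\EXP_+Y_g-\EXP_-Y_g)\le\sqrt{\frac{32\Delta^2}{\beta}\,\EXP Q_g\ \EXP Y_g^2}.
\]
By the Cauchy--Schwarz inequality,
\[
\sum_g\EXP[z_gY_g]\le\sqrt{\frac{32\Delta^2}\beta\cdot\frac{4\Lambda km}s\cdot s\tau nk}
\le130\,\Delta nk\Lambda^{3/2}\sqrt{\frac m{\beta w}}\le\frac{nk}{128\Lambda}.
\]
Together with (\ref{eq:best}) and (\ref{eq:alg}), this shows that the regret is at least $\Delta nk/(256\Lambda)$.
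\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The term $D$.} Let $P$ be a path with $D$ edges. Consider the weights $b\in[0,1]^E$ that equal $1/2$ on $P$ and make $P$ shortest; $b\equiv1/2$ is an example. Choose such weights with $\sum_eb_e$ minimal, and let $H$ be the union of all shortest paths. Every path in $H$ is shortest. Every edge outside $H$ has weight zero, since otherwise its weight could be lowered.

We claim that no edge $e$ of $P$ lies on all paths of $H$. Suppose it does. Then each vertex of $H$ comes either before or after $e$, and the distances from $u$ of vertices of different kinds differ by at least $1/2$. Some path of the graph avoids $e$. It has a piece that leads from the first kind to the second and uses no edge of $H$. This piece has weight zero, a contradiction.

Give capacity one to the edges of $P$ and capacity two to the other edges of $H$. By the claim every cut has capacity at least two, so $H$ contains two paths that share no edge of $P$. One of them has at most $D/2$ edges in $P$. Now apply Lemma~\ref{le:two} with $F=P$, $\beta=1/2$, and $d\ge D/2$.

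\emph{The term $\Phi$.} Let $(x,b)$ attain $\Phi$. Edges with $x_eb_e\le1/(4|E|)$ contribute at most $\sqrt{|E|}/2\le\Phi/2$. Sort the other edges into classes of the form
\[
\frac1{2w_0}<x_e\le\frac1{w_0},\qquad\beta<b_e\le2\beta,\qquad\text{where }\ w_0,\ \frac1{2\beta}\in\{1,2,4,\ldots\}.
\]
A nonempty class has $w_0/(2\beta)<4|E|$. Hence $w_0\le8\beta m$, and there are at most $C\ln^2|E|$ classes. Fix a class $E_0$ with
\begin{equation}\label{eq:class}
|E_0|\sqrt{\beta/w_0}\ge c\,\Phi/\ln^2|E|.
\end{equation}

Let $M(j)$ be the largest number of edges of $E_0$ that $j$ paths can cover. If $w_0$ independent paths with edge probabilities $x_e$ are drawn, each edge of $E_0$ is covered with probability at least $1-e^{-1/2}$. So $M(w_0)\ge|E_0|/3$. Let $w$ maximize $M(w)/\sqrt w$ over $1\le w\le w_0$. Write $M=M(w)$, and take as lanes $w$ paths that cover $M$ edges of $E_0$.

Dropping one lane leaves at most $M\sqrt{1-1/w}\le M-M/(2w)$ edges covered. Hence at least $M/2$ edges of $E_0$ lie on exactly one lane. Starting from the set of these edges, repeat $\lfloor w/16\rfloor$ times: choose a path that contains the most remaining edges, and delete them. By the choice of $w$, at most $M/4$ edges are deleted. Afterwards every path contains at most $M/(\lfloor w/16\rfloor+1)\le16M/w$ remaining edges. Finally, one of two edge-disjoint paths avoids at least half of them. Let $F$ be the set of remaining edges that it avoids, so that $|F|\ge M/8$.

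As $F$ is nonempty, $16M/w\ge1$. Let $k$ be the power of two with $16M/w\le k<32M/w$. We have obtained a lane system with $\Lambda\le256(J+1)\le C\ln|E|$. Moreover, by (\ref{eq:class}),
\[
k\sqrt{\beta w}\ge16\sqrt\beta\,\frac{M}{\sqrt w}\ge\frac{16}3|E_0|\sqrt{\beta/w_0}\ge c\,\Phi/\ln^2|E|.
\]
Lemma~\ref{le:regret} completes the proof.
\end{proof}

\section{A blind algorithm for paths of unequal length}
\label{sec:blind}

We now give a blind algorithm that needs no padding of the graph. It follows the regularized leader with a logarithmic barrier, the regularizer used for edge feedback in \cite{WL}. As in Lee \emph{et al.}\ \cite{LLWZ}, the deviations of the loss estimates are cancelled by a negative term involving the largest inverse probability seen so far. We create this term by a bias, in the manner of Foster \emph{et al.}\ \cite{FGMZ}. We also inflate the loss of each edge slightly, so that the cost of estimation is charged only to the best path, where (\ref{eq:kkt}) controls it.

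Let $x^0$ be the average of at most $|E|$ paths that cover all edges, and let $\mathcal X'=(1-1/m)\mathcal X+x^0/m$. For $m\ge|E|$, all coordinates of points of $\mathcal X'$ are at least $m^{-2}$.

\algbox{
\begin{center}A BLIND ALGORITHM FOR SHORTEST PATHS\end{center}
\textbf{Parameters:} $\theta_e=\min\{1,(my^*_e)^{-1/2}\}$ and $\eta_e=\theta_e/(32\ln m)$, $e\in E$.\\
\textbf{Initialization:} $r_{e,0}=1$ for all $e$. In round $t=1,\ldots,n$:
\begin{itemize}
\item[(a)] Let $x_t$ minimize $\sum_e\big(x_e\sum_{t'<t}\ell'_{e,t'}+\eta_e^{-1}\ln(1/x_e)\big)$ over $\mathcal X'$, and put $r_{e,t}=\max\{r_{e,t-1},1/x_{e,t}\}$.
\item[(b)] Draw a path $\bI_t$ with edge probabilities $x_{e,t}$. Independently, draw $S_t$ with mean $\epsilon=m/n$.
\item[(c)] Compute
\[
\tilde\ell_{e,t}=\frac{S_t\IND{e\in\bI_t}\ell_{e,t}}{x_{e,t}},\qquad
\ell'_{e,t}=(1+\theta_e)\tilde\ell_{e,t}-\frac{r_{e,t}-r_{e,t-1}}{2\eta_e}.
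\]
\end{itemize}}

\begin{theorem}\label{th:blind}
For every graph and all $|E|\le m\le n$,
\[
\Rb(n,m)\le C\,\frac{n}{\sqrt m}\,\Psi\ln^2m .
\]
\end{theorem}

\begin{proof}
Put $a_{e,t}=x_{e,t}\tilde\ell_{e,t}$ and $d_{e,t}=x_{e,t}(r_{e,t}-r_{e,t-1})$. Both lie in $[0,1]$. Since $d_{e,t}=1-r_{e,t-1}/r_{e,t}$, we have $\sum_td_{e,t}\le\ln r_{e,n}\le2\ln m$. Also $x_{e,t}\ell'_{e,t}=(1+\theta_e)a_{e,t}-d_{e,t}/(2\eta_e)$, so
\[
\eta_ex_{e,t}\ell'_{e,t}\ge-\frac12,\qquad
\eta_e(x_{e,t}\ell'_{e,t})^2\le\theta_ea_{e,t}+\frac{d_{e,t}}{4\eta_e}.
\]
Let $\widetilde L_e=\sum_t\tilde\ell_{e,t}$. Rearranging the bound of Lemma~\ref{le:ftrl} gives, for all $x'\in\mathcal X'$,
\begin{equation}\label{eq:ftrl}
\sum_{t,e}a_{e,t}\le\sum_ex'_e\Big((1+\theta_e)\widetilde L_e-\frac{r_{e,n}}{2\eta_e}\Big)+5\ln m\sum_e\frac1{\eta_e}.
\end{equation}

Fix an edge $e$ and a power of two $\rho\in[1,2m^2)$. The variable $X_t=\tilde\ell_{e,t}\IND{r_{e,t}\le\rho}/\rho$ lies in $[0,1]$. Given the past and the current losses, its mean is at most $\epsilon\ell_{e,t}/\rho$. As $e^{\theta X}\le1+(\theta+\theta^2)X$ for $\theta,X\in[0,1]$,
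\[
\EXP\exp\Big(\theta_e\sum_tX_t-(\theta_e+\theta_e^2)\frac{\epsilon L_e}\rho\Big)\le1 .
\]
By Markov's inequality, the exponent exceeds $4\ln m$ with probability at most $m^{-4}$. There are at most $2m^2$ pairs $(e,\rho)$. Choosing $r_{e,n}\le\rho<2r_{e,n}$, we find that, outside an event of probability at most $2m^{-2}$, all edges satisfy $\widetilde L_e\le(1+\theta_e)\epsilon L_e+8r_{e,n}\ln m/\theta_e$. Hence they satisfy
\[
(1+\theta_e)\widetilde L_e-\frac{r_{e,n}}{2\eta_e}\le(1+3\theta_e)\epsilon L_e .
\]

Let $\bi^*$ be the best path. It is shortest for the weights $L_e/n\in[0,1]$, so (\ref{eq:kkt}) gives $\sum_{e\in\bi^*}\theta_eL_e\le n\Psi/\sqrt m$. Also $\sum_e1/\theta_e\le|E|+\sqrt m\,\Psi$. Take $x'=(1-1/m)\bi^*+x^0/m$ in (\ref{eq:ftrl}). Outside the exceptional event,
\[
\sum_{t,e}a_{e,t}\le\epsilon L_{\bi^*}+3\sqrt m\,\Psi+4K+160\big(|E|+\sqrt m\,\Psi\big)\ln^2m .
\]
The left-hand side is always at most $K\sum_tS_t$, and $\EXP(\sum_tS_t)^2\le2m^2$. By the Cauchy--Schwarz inequality, the exceptional event contributes at most $2K$ to its expectation. That expectation equals $\epsilon\,\EXP\widehat L$. Since $K\le|E|\le\sqrt m\,\Psi$, dividing by $\epsilon$ proves the theorem.
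\end{proof}

Theorems~\ref{th:lower} and~\ref{th:blind} and Lemma~\ref{le:par} have the following immediate consequence.

\begin{corollary}\label{co:gain}
Let $|E|\le m\le n$. If all paths have the same length, or if the graph is series-parallel, then
\[
\frac{c\,\Psi}{\ln^7|E|}\cdot\frac n{\sqrt m}\le R(n,m)\le\Rb(n,m)\le C\,\Psi\ln^2m\cdot\frac n{\sqrt m}.
\]
For every graph,
\[
\frac{\Rb(n,m)}{R(n,m)}\le C\min\left\{\sqrt D,\sqrt{|E|/D}\right\}\ln^8m\le C|E|^{1/4}\ln^8m .
\]
\end{corollary}

\section{A network in which smart packets should take detours}
\label{sec:detour}

In this section we show that the second part of Corollary~\ref{co:gain} is tight up to logarithms. Let $A,h\ge2$ be integers. Take $A$ disjoint chains of $h$ edges each, called \emph{arms}, where arm $i$ leads from $u_i$ to $v_i$. Add the \emph{access edges} $(u,u_i)$ and $(v_i,v)$ for all $i$, and the \emph{links} $(v_i,u_{i+1})$ for $i<A$.

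A path enters at some arm $i$, runs through the arms $i,\ldots,j$, and leaves. We denote it by $[i,j]$. Thus
\[
D=h+2,\qquad|E|=Ah+3A-1,\qquad N\le A^2 .
\]
Put $\kappa=\min\{A,h\}$ and $m^*=A^{1/3}n^{2/3}$, so that $n\sqrt{A/m^*}=m^*$. Define
\[
f(n,m)=\begin{cases}
hn\sqrt{A/(\kappa m)}&\text{if }m\le m^*/\kappa,\\
hA^{1/3}n^{2/3}&\text{if }m^*/\kappa<m<m^*,\\
hn\sqrt{A/m}&\text{if }m\ge m^*.
\end{cases}
\]

\begin{theorem}\label{th:detour}
On this graph, for all $|E|\le m\le n$,
\[
c\,f(n,m)\le R(n,m)\le C f(n,m)\ln^2m,
\qquad\text{whereas}\qquad
\Rb(n,m)\ge c\,hn\sqrt{A/m}.
\]
For $m<m^*$ the factor $\ln^2m$ may be replaced by $\ln A$. The lower bounds hold even for i.i.d.\ loss vectors.
\end{theorem}

Note that $\kappa$ is of order $\min\{D,|E|/D\}$. For $|E|\le m\le m^*/\kappa$, the theorem shows that $\Rb/R\ge c\sqrt\kappa/\ln A$. If $A=h$, then in this range the optimal regret is of order $|E|^{1/2}n/\sqrt m$ up to a logarithm, while every blind strategy has regret of order at least $|E|^{3/4}n/\sqrt m$. In the middle range, additional queries change the regret by at most a logarithmic factor.

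The algorithm sends each smart packet through up to $k$ consecutive arms. Data packets are routed by the Prod forecaster of Cesa-Bianchi, Mansour, and Stoltz \cite{CMS}, whose regret depends only on the second moments of the best path. This matters because the decision maker must also compete with paths of about $Ah$ edges.

\algbox{
\begin{center}AN ALGORITHM WITH DETOURS\end{center}
\textbf{Parameters:} an integer $2\le k\le\kappa$, and $\eta=\sqrt{mk/A}\,/(24hn)$.\\
\textbf{Initialization:} $\overline w_{\bi,0}=1$ for all paths. In round $t=1,\ldots,n$:
\begin{itemize}
\item[(a)] Draw $S_t$ with mean $\epsilon=m/n$.
\item[(b)] If $S_t=1$, draw $a$ uniformly from $\{2-k,\ldots,A\}$ and choose the path $[\max\{a,1\},\min\{a+k-1,A\}]$. If $S_t=0$, choose $\bi$ with probability $p_{\bi,t}$ proportional to $\overline w_{\bi,t-1}$.
\item[(c)] With $o_e$ the probability that $e$ is observed in a round, compute
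\[
\tilde\ell_{\bi,t}=S_t\sum_{e\in\bi\cap\bI_t}\frac{\ell_{e,t}}{o_e},\qquad
\overline w_{\bi,t}=\overline w_{\bi,t-1}(1-\eta\tilde\ell_{\bi,t}).
\]
\end{itemize}}

\begin{lemma}\label{le:prod}
For $|E|\le m\le n$, the expected regret of this algorithm is at most
\[
C\,hn\sqrt{\frac A{mk}}\,\ln A+3mkh .
\]
\end{lemma}

\begin{proof}
There are at most $2A$ values of $a$. Each arm is traversed for $k$ of them, each link for $k-1$, and each access edge for at least one. So $o_e\ge\epsilon k/(4A)$ on arms and links, and $o_e\ge\epsilon/(2A)$ on access edges. A smart packet uses two access edges and at most $2kh$ others. Since $k\le h$, we have $0\le\tilde\ell_{\bi,t}\le B_{\bi}$, where
\[
B_{\bi}=\frac{8Ah}{\epsilon k}\ \text{ if $\bi$ has one arm},\qquad B_{\bi}=\frac{12Ah}\epsilon\ \text{ otherwise}.
\]
As $m\ge Ah\ge Ak$, we also have $\eta B_{\bi}\le1/2$.

Let $\bi^*$ be the best path. If it has one arm, then $L_{\bi^*}\le3hn$. Suppose that $\bi^*=[i,j]$ with $i<j$. Its part after $v_i$ could be replaced by the edge $(v_i,v)$, and so has cumulative loss at most $n$. The same holds for its part before $u_j$. These two parts cover the path, so $L_{\bi^*}\le2n$. In both cases
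\begin{equation}\label{eq:var}
B_{\bi^*}L_{\bi^*}\le\frac{24Ah^2n}{\epsilon k}.
\end{equation}

In round $t$ the total weight is multiplied by $1-\eta\sum_{\bi}p_{\bi,t}\tilde\ell_{\bi,t}$. Therefore
\begin{equation}\label{eq:prod}
\eta\sum_t\sum_{\bi}p_{\bi,t}\tilde\ell_{\bi,t}\le\ln N+\ln(1/\overline w_{\bi^*,n}).
\end{equation}
The estimates are conditionally unbiased, and $1/(1-y)\le1+y+2y^2$ for $0\le y\le1/2$. Thus, for every fixed path,
\[
Z_{\bi}=\frac1{\overline w_{\bi,n}}\exp\big(-(\eta+2\eta^2B_{\bi})L_{\bi}\big)
\]
has mean at most one. Hence $\EXP\ln Z_{\bi^*}\le\ln\EXP\sum_{\bi}Z_{\bi}\le\ln N$. Taking expectations in (\ref{eq:prod}) and using (\ref{eq:var}),
\[
\EXP\Big[\sum_t\sum_{\bi}p_{\bi,t}\ell_{\bi,t}-L_{\bi^*}\Big]\le\frac{2\ln N}\eta+\frac{48\eta Ah^2n}{\epsilon k}
=(48\ln N+2)\,hn\sqrt{\frac A{mk}} .
\]
The smart packets add at most $m(2kh+2)\le3mkh$ to the expected loss.
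\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:detour}]
\emph{Upper bounds.} For $m\le m^*/\kappa$, use Lemma~\ref{le:prod} with $k=\kappa$, and note that $m\kappa\le m^*\le n\sqrt{A/(\kappa m)}$. In the middle range use $k=\lceil m^*/m\rceil$, for which $2\le k\le\kappa$ and $m^*\le mk\le2m^*$. For $m\ge m^*$, use Theorem~\ref{th:blind} and $\Psi\le\sqrt{D|E|}\le Ch\sqrt A$.

\emph{Lower bound in the first range.} Here $f(n,m)=\max\{h,\sqrt{Ah}\}\,n/\sqrt m$. The term $h$ follows from the term $D$ in Theorem~\ref{th:lower}, which was proved with i.i.d.\ losses.

For the other term we put rare losses on a long route, an idea also found in the lower bound of Chen, Luo, and Wei \cite{CLW} for stochastic shortest paths. Let $F$ consist of all edges of the arms, with weight $\beta=1/(Ah)$. Give weight $(i-1)/A$ to $(u,u_i)$, weight $(A-i)/A$ to $(v_i,v)$, and weight zero to the links. All paths have weight one. Lemma~\ref{le:two}, applied to $[1,A]$ and $[1,1]$ with $d=(A-1)h$, gives the claim.

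\emph{The remaining lower bounds.} We use the averaging argument of Auer \emph{et al.}\ \cite{ACFS}. Links and access edges have loss zero. In each round the edges of an arm share one Bernoulli loss, independent of those of the other arms. In environment $0$ all means are $1/2$. In environment $i$ the mean of arm $i$ is lowered to $1/2-\Delta$.

Fix a strategy. Let $Q_i$ count the queries through arm $i$, and let $T_i$ count the rounds with $\bI_t=[i,i]$. Let $X$ be the total number of arms traversed in the game, minus $n$. In environment $0$ the regret is at least $h\,\EXP_0X/2$.

Suppose that a number $Q\ge A$ satisfies $\sum_i\EXP_0Q_i\le Q$, and set $\Delta=\sqrt{A/Q}/8$. By Lemma~\ref{le:info}, $\EXP_iT_i\le\EXP_0T_i+n\Delta\sqrt{3\EXP_0Q_i}$. Hence
\[
\frac1A\sum_i\EXP_iT_i\le\frac nA+n\Delta\sqrt{3Q/A}\le\frac{3n}4 .
\]
In environment $i$, every path other than $[i,i]$ has excess mean loss at least $\Delta h$. So in some environment the regret is at least
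\begin{equation}\label{eq:Q}
\frac{hn}{32}\sqrt{A/Q}.
\end{equation}

For any strategy, $\sum_i\EXP_0Q_i\le m+\EXP_0X$. Either $\EXP_0X\ge m^*$, and the regret is at least $hm^*/2$, or (\ref{eq:Q}) holds with $Q=2\max\{m,m^*\}$. Thus $R(n,m)\ge c\,h\min\{m^*,n\sqrt{A/m}\}$, which covers the last two ranges.

For a blind strategy, $\sum_i\EXP_0Q_i=\epsilon(n+\EXP_0X)$. Either $\EXP_0X\ge n$, and the regret is at least $hn/2$, or (\ref{eq:Q}) holds with $Q=2m$. As $m\ge A$, the bound on $\Rb$ follows.
\end{proof}

\section{Conclusions}

We examined how far the label efficient bound of \cite{GLLO} can be improved. Up to logarithms, the coefficient of $n/\sqrt m$ can always be lowered to $\Psi\le\sqrt{D|E|}$, and it can never be lowered below $\max\{D,\sqrt{|E|}\}$. For graphs with paths of equal length and for series-parallel graphs, $\Psi$ is the right coefficient and querying by coin tosses is enough. On other graphs, giving smart packets their own routes can gain a factor of $|E|^{1/4}$, and no more.

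Several questions are not settled here. On an arbitrary graph the minimax regret is determined only within the factor of Corollary~\ref{co:gain}, and the logarithmic factors have not been optimized. The lower bound in terms of $\Phi$ uses a non-oblivious adversary, and we make no claim about it for oblivious ones. Finally, the gain is polylogarithmic when $K=D$, and up to logarithms it is at most $(K-D)^{1/4}$ in our examples. We do not know whether $(K-D+1)^{1/4}$ bounds it, up to logarithms, on every graph.

\section{Appendix}

The \emph{transcript} of a game consists of the chosen paths, the query indicators, and the revealed losses. The following facts are standard; see \cite[Chapters 14 and 15]{LS} and \cite[Section 2.4]{Ts}.

\begin{lemma}\label{le:info}
Suppose that two environments differ only in the mean, $a$ or $a'$, of one independent Bernoulli variable per round, which is used in rounds determined by the past transcript. Let $Q$ be the number of times it is observed. Then the laws $P,P'$ of the transcript satisfy
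\[
\mathrm{KL}(P,P')\le\frac{(a-a')^2}{a'(1-a')}\,\EXP_PQ .
\]
If $\{a,a'\}=\{\beta-\Delta,\beta+\Delta\}$ with $\Delta\le\beta/2\le1/4$, the coefficient is at most $32\Delta^2/\beta$.

For any two laws, the total variation distance is at most $\sqrt{\mathrm{KL}(P,P')/2}$. Also, for any bounded $Y$,
\[
(\EXP_PY-\EXP_{P'}Y)^2\le2\big(\EXP_PY^2+\EXP_{P'}Y^2\big)\min\{\mathrm{KL}(P,P'),\mathrm{KL}(P',P)\}.
\]
\end{lemma}

To obtain the last inequality, write the difference of the densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$. Then use the Cauchy--Schwarz inequality and the fact that $\int(\sqrt p-\sqrt{p'})^2$ is at most either divergence.

\begin{lemma}\label{le:ftrl}
Let $\mathcal X'\subset(0,1]^E$ be compact and convex, and let $\psi(x)=\sum_e\eta_e^{-1}\ln(1/x_e)$. Let $x_t$ minimize $\psi(x)+\sum_{t'<t}\langle x,\ell'_{t'}\rangle$ over $\mathcal X'$. If $\eta_ex_{e,t}\ell'_{e,t}\ge-1/2$ for all $e$ and $t$, then for every $x'\in\mathcal X'$,
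\[
\sum_t\langle x_t-x',\ell'_t\rangle\le\psi(x')+\sum_{t,e}\eta_e(x_{e,t}\ell'_{e,t})^2 .
\]
\end{lemma}

\begin{proof}
By the usual bound for following the regularized leader \cite[Chapter 28]{LS}, the left-hand side is at most
\[
\psi(x')-\psi(x_1)+\sum_t\big(\langle x_t-x_{t+1},\ell'_t\rangle-B_\psi(x_{t+1},x_t)\big),
\]
where $B_\psi$ is the Bregman divergence, and $\psi(x_1)\ge0$. Put $a=\eta_ex_{e,t}\ell'_{e,t}$. Maximizing over $x_{e,t+1}>0$ shows that coordinate $e$ contributes at most $(a-\ln(1+a))/\eta_e\le a^2/\eta_e$ to the $t$th term.
\end{proof}

\end{document}
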